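# A short proof of the kernel mean embedding theorem for positive definite independent kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Guella's Kernel Mean Embedding Theorem for positive definite independent kernels of order $k$ (PDI$_k$ kernels) on an $n$-fold Cartesian product, including all the equivalent forms of its integrability restrictions. The proof rests on one identity, which follows from the orthogonality of the characters of the discrete cube. It treats all orders $0\le k\le n$ at once and uses no induction. For $k\geq1$, the same identity writes these kernels as sums of squares with nonnegative coefficients, as Guella conjectured.

**Contents.** 1 Introduction · 2 Preliminaries and Notation · 3 Positive definite independent kernels of order $k$ · 4 Kronecker products · 5 Discussion · A Sums of squares

## 1 Introduction

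Distance covariance (Székely et al., 2007; Lyons, 2013) and the Hilbert–Schmidt Independence Criterion (Gretton et al., 2005) measure dependence by integrating a kernel twice against $P-P_1\times P_2$. Both are squared norms in a reproducing kernel Hilbert space (Sejdinovic et al., 2013). With more variables, this signed measure is replaced by an interaction, such as those of Lancaster and Streitberg, whose marginals on fewer than $k$ coordinates vanish (Guella, 2024a, 2026).

The kernels suited to these measures are the PDI$_k$ kernels of Guella (2024b), cited below as [G]. The case of two variables appeared in Guella (2022). The main theorem of [G] attaches a positive definite kernel $K^{\mathfrak I}$ to a PDI$_k$ kernel $\mathfrak I$ and shows that

$$
\iint(-1)^k\,\mathfrak I(x,y)\,d\lambda(x)\,d\eta(y)=\langle K^{\mathfrak I}_\lambda,K^{\mathfrak I}_\eta\rangle ,
$$

under an integrability restriction that has five equivalent forms. It consists of Lemma 20 and Theorem 24 of [G] for $k=n$, and of Corollary 37 and Theorem 39 for $k<n$.

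The difficulty is that $\mathfrak I$ may be unbounded, so its growth has to be deduced from positivity. The only earlier proof we know for general $n$ and $k$ is that of [G]. It develops the case $k=n$ first. It then bounds $\mathfrak I$ by its restrictions to $k$ variables through an induction on $n$ (Theorem 36), computes $K^{\mathfrak I}$ at special points (Corollary 35), and transfers the results from the case $k=n$.

We replace these steps by one identity, which bounds $\mathfrak I$ directly by the diagonal of $K^{\mathfrak I}$. The idea of restricting $\mathfrak I$ to the $2^n$ points spanned by $x$ and $y$ comes from [G], whose Theorem 16 is essentially the case $k=n$ of the identity. We add the use of all the Walsh characters of this cube (O'Donnell, 2014), with a polynomial of degree below $k$ subtracted from a character. Such a subtraction is familiar from Lévy–Khinchin formulas of higher order (Gel'fand and Vilenkin, 1964) and from the radial theory of Guella (2024a).

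Section 2 contains the definitions and two known lemmas, with proofs. In Section 3 we prove the identity (Theorem 5) and then the main theorem (Theorems 7 and 8). No result of [G] is assumed.

The rest of the text is not needed for that proof. Section 4 gives a brief argument for the discrete theorem of [G] on Kronecker products, Section 5 comments on the hypotheses, and Appendix A proves the conjecture of [G] on sums of squares.

## 2 Preliminaries and Notation

Fix integers $n\geq1$ and $0\le k\le n$, and nonempty Hausdorff spaces $X_1,\dots,X_n$. Put $[n]=\{1,\dots,n\}$, $\mathbb X_F=\prod_{i\in F}X_i$ and $\mathbb X_n=\mathbb X_{[n]}$. Sums indexed by sets run over subsets of $[n]$. For $x,y\in\mathbb X_n$, we denote by $x_Ay$ the point that agrees with $x$ on $A$ and with $y$ outside $A$.

We write $\mathfrak M(X)$ for the finite signed Radon measures on $X$, and $\mathcal M(X)$ for those with finite support. Products of measures are Radon products, for which the Fubini–Tonelli theorem applies to continuous integrands (Berg et al., 1984, Chapter 2). For a kernel $J$ we abbreviate $J(\lambda,\eta)=\iint J(x,y)\,d\lambda(x)\,d\eta(y)$.

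### 2.1 Positive definite kernels

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a positive definite (PD) kernel $K$. The classical mean embedding is the following.

**Lemma 1.** *Let $K$ be a continuous PD kernel on $X$, and let $\lambda,\eta\in\mathfrak M(X)$ satisfy $\sqrt{K(x,x)}\in L^1(|\lambda|+|\eta|)$. Then $K_\lambda:=\int K(x,\cdot)\,d\lambda(x)$ belongs to $\mathcal H_K$, and $\langle K_\lambda,K_\eta\rangle=K(\lambda,\eta)$.*

*Proof.* Each $f\in\mathcal H_K$ is continuous and satisfies $|f(x)|\le\|f\|\sqrt{K(x,x)}$, so $f\mapsto\int f\,d\lambda$ is a bounded functional. Testing it on $K(\cdot,y)$ shows that its Riesz representative is $K_\lambda$. Now take $f=K_\eta$. ∎

### 2.2 Vector spaces of measures

Let $\mu_F$ be the marginal of $\mu$ on $\mathbb X_F$, with $\mu_\emptyset$ the total mass. The subspaces $\mathfrak M_k(\mathbb X_n)\subset\mathfrak M(\mathbb X_n)$ and $\mathcal M_k(\mathbb X_n)\subset\mathcal M(\mathbb X_n)$ consist of the measures with $\mu_F=0$ whenever $|F|<k$. For such a measure,

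$$
\int f\,d\mu=0\quad\text{if } f\in L^1(|\mu|)\text{ depends on fewer than }k\text{ coordinates.}\tag{1}
$$

A product of $n$ finitely supported measures lies in $\mathcal M_k(\mathbb X_n)$ if at least $k$ factors have mass zero.

Fix a base point $o\in\mathbb X_n$. The measure called $\mu^n_k[x,o]$ in [G] is

$$
\mu_x:=\delta_x+\sum_{|G|<k}(-1)^{k-|G|}\binom{n-|G|-1}{n-k}\,\delta_{x_Go}.\tag{2}
$$

It is the remainder in the truncated anchored decomposition (see Kuo et al., 2010, and Lemma 34 of [G]).

**Lemma 2.** *We have $\mu_x\in\mathcal M_k(\mathbb X_n)$ for every $x$, and $\sum_x\nu(\{x\})\,\mu_x=\nu$ for every $\nu\in\mathcal M_k(\mathbb X_n)$.*

*Proof.* Let $D_F=\sum_{G\subset F}(-1)^{|F|-|G|}\delta_{x_Go}$. This is the product measure with factors $\delta_{x_i}-\delta_{o_i}$ on $F$ and $\delta_{o_i}$ elsewhere, so $\delta_x=\sum_FD_F$. For $|G|=j<k$, the coefficient of the term $\delta_{x_Go}$ in $-\sum_{|F|<k}D_F$ is

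$$
-\sum_{s=0}^{k-1-j}(-1)^s\binom{n-j}{s}=(-1)^{k-j}\binom{n-j-1}{n-k}.
$$

Hence $\mu_x=\sum_{|F|\ge k}D_F\in\mathcal M_k(\mathbb X_n)$. The second assertion follows from (1) and (2). ∎

### 2.3 FIP integrals

For a partition $\pi$ of the coordinates, let $\mu_\pi$ be the product of the marginals of $\mu$ on the blocks of $\pi$. The next two notions are those of [G].

**Definition 3.** A function $f$ on $\mathbb X_n$ is *fully integrable by partitions* (FIP) with respect to $\mu$ if $x\mapsto f(x_Fa)$ belongs to $L^1(|\mu|_\pi)$ for every point $a$, subset $F$ and partition $\pi$.

The measure $\mu$ is *marginally delimited* by a probability $P$ if, for some $M\geq 1$ and all $F\subsetneq[n]$, we have $|\mu|_F\le M\sum_\sigma(P_F)_\sigma$, where $\sigma$ runs over the partitions of $F$.

In particular, a kernel $J$ is FIP with respect to $\mu\times\mu$ when every function $(x,y)\mapsto J(x_Fa,y_Gb)$ belongs to every $L^1(|\mu|_\pi\times|\mu|_\sigma)$.

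We restate this with random points. For $\mu\ne0$, let $\xi^1,\dots,\xi^{2n}$ be independent samples from $|\mu|/|\mu|(\mathbb X_n)$, realized on the Radon product. A *hybrid* is a random point $Z$ each of whose coordinates $Z_i$ is either constant or equal to $\xi_i^{j(i)}$ for a fixed index $j(i)$. Two hybrids are *disjoint* if no sample is used by both.

Grouping the coordinates by the sample they use shows that the laws of hybrids are exactly the normalized images of the measures $|\mu|_\pi$ under the maps $x\mapsto x_Fa$. So, for continuous $f$ and $J$:

- $f$ is FIP with respect to $\mu$ if and only if $\mathbb E|f(Z)|<\infty$ for all hybrids $Z$;
- $J$ is FIP with respect to $\mu\times\mu$ if and only if $\mathbb E|J(Z,Z')|<\infty$ for all disjoint hybrids $Z,Z'$.

Constant points are hybrids, and $Z_AZ'$ is a hybrid whenever $Z$ and $Z'$ are.

## 3 Positive definite independent kernels of order $k$

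We recall the classes of kernels introduced in [G].

**Definition 4.** A kernel $\mathfrak I:\mathbb X_n\times\mathbb X_n\to\mathbb R$ is

- *$n$-symmetric* if $\mathfrak I(x_Ay,y_Ax)=\mathfrak I(x,y)$ for all $x,y,A$;
- *complete $n$-symmetric* if, in addition, $\mathfrak I_F(x,y):=\mathfrak I(x_Fu,y_Fu)$ is independent of $u$ for all $x,y,F$;
- *PDI$_k$* if it is $n$-symmetric and $(-1)^k\mathfrak I(\nu,\nu)\ge0$ for all $\nu\in\mathcal M_k(\mathbb X_n)$;
- *zero at the extended diagonal* $\Delta^n_{k-1}$ if $\mathfrak I(x,y)=0$ whenever $x$ and $y$ differ in fewer than $k$ coordinates.

Throughout this section, $\mathfrak I$ is PDI$_k$ and zero at $\Delta_{k-1}^n$. Complete $n$-symmetry is assumed only where stated, and it is automatic if $k=n$. When it holds, we may swap the entries in the coordinates of the symmetric difference $A\triangle B$ and replace the common entries elsewhere, which gives

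$$
\mathfrak I(x_Ay,x_By)=\mathfrak I_{A\triangle B}(x,y)=\mathfrak I(x_{A\triangle B}\,y,\;y).\tag{3}
$$

The kernel $K=K^{\mathfrak I}$ with base point $o$ is

$$
K(x,y):=(-1)^k\,\mathfrak I(\mu_x,\mu_y).\tag{4}
$$

It is PD by the first assertion of Lemma 2. By the second,

$$
\langle K_\nu,K_{\nu'}\rangle=(-1)^k\,\mathfrak I(\nu,\nu'),\qquad\nu,\nu'\in\mathcal M_k(\mathbb X_n).\tag{5}
$$

The Walsh characters $\chi_S(T)=\chi_T(S):=(-1)^{|S\cap T|}$ satisfy $\chi_R\chi_S=\chi_{R\triangle S}$, and $\sum_T\chi_S(T)=0$ for $S\ne\emptyset$. Given $x,y\in\mathbb X_n$, put

$$
\nu_T:=2^{-n}\sum_A\chi_T(A)\,\delta_{x_Ay}.
$$

This is the product measure with factors $(\delta_{y_i}-\delta_{x_i})/2$ on $T$ and $(\delta_{y_i}+\delta_{x_i})/2$ elsewhere. Thus $\nu_T\in\mathcal M_k(\mathbb X_n)$ when $|T|\ge k$.

Finally, for integers $t\ge0$, we remove the first $k$ terms from the binomial expansion of $(1-2)^t$ and set

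$$
w(t):=(-1)^k\Big[(-1)^t-\sum_{j<k}(-2)^j\binom tj\Big]=(-1)^k\sum_{j\ge k}(-2)^j\binom tj.\tag{6}
$$

Note that $w(t)=0$ for $t<k$ and that $w(k)=2^k$.

**Theorem 5.** *For all $x,y\in\mathbb X_n$ and $S\subset[n]$,*

$$
2^{-n}\sum_A\mathfrak I(x_Ay,\;x_{A\triangle S}\,y)=\sum_{|T|\ge k}w(|S\cap T|)\,\|K_{\nu_T}\|^2.\tag{7}
$$

*Proof.* Call the left side $g(S)$. By orthogonality, for every $R\subset[n]$,

$$
\sum_T\chi_R(T)\,\mathfrak I(\nu_T,\nu_T)=4^{-n}\sum_{A,B}\mathfrak I(x_Ay,x_By)\sum_T\chi_{R\triangle A\triangle B}(T)=g(R).
$$

If $|R|<k$, then $g(R)=0$, because $\mathfrak I$ is zero at the extended diagonal.

By (6), the function $T\mapsto(-1)^kw(|S\cap T|)$ differs from $\chi_S$ by a polynomial of degree less than $k$ in

$$
|S\cap T|=\tfrac12\sum_{i\in S}\big(1-\chi_{\{i\}}(T)\big).
$$

Such a polynomial is a linear combination of characters $\chi_R$ with $|R|<k$. Therefore

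$$
\sum_T(-1)^kw(|S\cap T|)\,\mathfrak I(\nu_T,\nu_T)=g(S).
$$

The terms with $|T|<k$ have weight zero, and (5) applies to the others. ∎

**Corollary 6.** *Let $C=\max_{0\le t\le n}|w(t)|$. For all $x,y\in\mathbb X_n$,*

$$
|\mathfrak I(x,y)|\le C\sum_AK(x_Ay,x_Ay).\tag{8}
$$

*If $\mathfrak I$ is complete $n$-symmetric, then also*

$$
|\mathfrak I(x,y)|\le C\sum_{|F|=k}\mathfrak I_F(x,y).\tag{9}
$$

*Proof.* By $n$-symmetry, the case $S=[n]$ of (7) reads

$$
\mathfrak I(x,y)=\sum_{|T|\ge k}w(|T|)\,\|K_{\nu_T}\|^2.\tag{10}
$$

Convexity of the squared norm gives $\|K_{\nu_T}\|^2\le2^{-n}\sum_AK(x_Ay,x_Ay)$, and (8) follows.

Under complete $n$-symmetry, (3) and (7) give $\mathfrak I_F(x,y)=2^k\sum_{T\supset F}\|K_{\nu_T}\|^2$ for $|F|=k$. Hence

$$
\sum_{|F|=k}\mathfrak I_F(x,y)=\sum_{|T|\ge k}2^k\binom{|T|}k\|K_{\nu_T}\|^2,\tag{11}
$$

and comparison with (10) proves (9). ∎

### 3.1 Integrability restrictions

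The next two statements form the main theorem of [G].

**Theorem 7.** *Let $\mathfrak I$ be a continuous, complete $n$-symmetric PDI$_k$ kernel that is zero at $\Delta^n_{k-1}$. For $\mu\in\mathfrak M(\mathbb X_n)$, the following are equivalent.*

- *(i) $\mathfrak I$ is FIP with respect to $\mu\times\mu$.*
- *(ii) For some $o$, the function $\mathfrak I(\cdot,o)$ is FIP with respect to $\mu$.*
- *(iii) For every $o$, the function $\mathfrak I(\cdot,o)$ is FIP with respect to $\mu$.*
- *(iv) For every base point $o$, the function $x\mapsto K(x,x)$ is FIP with respect to $\mu$.*
- *(v) For every $F$ with $|F|=k$, the kernel $\mathfrak I_F$ on $\mathbb X_F$ and the measure $|\mu|_F$ satisfy (i)–(iv). (For $k=0$ this is no restriction.)*

*Proof.* We may assume that $\mu\neq0$. Condition (i) implies (iii) because constant points are hybrids, and (iii) implies (ii).

Suppose that $\mathfrak I(\cdot,o)$ is FIP, and take $o$ as base point. By (2), (3) and (4), $K(x,x)$ is a linear combination, with constant coefficients, of the functions

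$$
\mathfrak I(x_Fo,x_Go)=\mathfrak I(x_{F\triangle G}\,o,\;o).
$$

Hence $x\mapsto K(x,x)$ is FIP.

Suppose next that $x\mapsto K(x,x)$ is FIP for one base point. For any hybrids $Z,Z'$, inequality (8) gives

$$
\mathbb E|\mathfrak I(Z,Z')|\le C\sum_A\mathbb E\,K(Z_AZ',Z_AZ')<\infty,
$$

so (i) holds. Thus (i)–(iv) are equivalent.

For $|F|=k\geq1$, the kernel $\mathfrak I_F$ satisfies the hypotheses of the theorem in $k$ variables. Its positivity holds because the product of a measure in $\mathcal M_k(\mathbb X_F)$ with a point mass lies in $\mathcal M_k(\mathbb X_n)$. So, for every $k$, condition (v) says that $\mathbb E|\mathfrak I_F(Z,Z')|<\infty$ for all $|F|=k$ and all disjoint hybrids. This follows from (i), since $\mathfrak I_F(Z,Z')=\mathfrak I(Z_Fo,Z'_Fo)$, and it implies (i) by (9). ∎

Let $\mathfrak M[\mathfrak I]$ be the set of measures satisfying these conditions. For a probability $P\in\mathfrak M[\mathfrak I]$, let $\mathfrak M[\mathfrak I,P]$ consist of the members of $\mathfrak M[\mathfrak I]$ that are marginally delimited by $P$. A subscript $k$ denotes intersection with $\mathfrak M_k(\mathbb X_n)$.

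**Theorem 8 (Kernel Mean Embedding).** *Let $\mathfrak I$ be as in Theorem 7, and let $P\in\mathfrak M[\mathfrak I]$ be a probability. Then $\mathfrak M[\mathfrak I,P]$ and $\mathfrak M_k[\mathfrak I,P]$ are vector spaces. For $\lambda,\eta\in\mathfrak M_k[\mathfrak I,P]$ we have $\mathfrak I\in L^1(|\lambda|\times|\eta|)$ and, for every base point,*

$$
(-1)^k\,\mathfrak I(\lambda,\eta)=K(\lambda,\eta)=\langle K_\lambda,K_\eta\rangle_{\mathcal H_K}.\tag{12}
$$

*Hence the left side is a semi-inner product on $\mathfrak M_k[\mathfrak I,P]$. Moreover, (12) holds with $\eta=\lambda$ for every $\lambda\in\mathfrak M_k[\mathfrak I]$, so that $(-1)^k\mathfrak I(\lambda,\lambda)\geq0$.*

*Proof.* This closing step follows the same lines as in [G]. Let $\lambda,\eta\in\mathfrak M[\mathfrak I,P]$ and $\rho=|\lambda|+|\eta|$. Then $\rho$ is marginally delimited by $P$, say with constant $M$.

If $\pi$ has at least two blocks, multiplying the inequalities for its blocks gives $\rho_\pi\le M^n\sum_\sigma P_\sigma$. If $\pi$ has one block, then $\rho_\pi=|\lambda|+|\eta|$. So $\rho$ inherits condition (iv) from $P$, $\lambda$ and $\eta$, and $\rho\in\mathfrak M[\mathfrak I,P]$. The same then holds for any measure whose variation is at most a multiple of $\rho$, which proves the vector space assertion.

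Now let $\lambda,\eta\in\mathfrak M_k[\mathfrak I,P]$. By condition (i) for $\rho$, every function $\mathfrak I(x_Fo,y_Go)$, including $\mathfrak I$ itself, belongs to $L^1(|\lambda|\times|\eta|)$. By (2) and (4), $K-(-1)^k\mathfrak I$ is a linear combination of those with $|F|<k$ or $|G|<k$. These have integral zero by (1) and Fubini's theorem, which proves the first equality in (12). The second is Lemma 1, since $K$ is continuous and $K(x,x)\in L^1(\rho)$ by condition (iv).

For the last assertion, with $\lambda\ne0$, take $P=|\lambda|/|\lambda|(\mathbb X_n)$. ∎

## 4 Kronecker products

The discrete theorem on Kronecker products (Theorem 43 of [G]) needs no embedding. It is an instance of the standard fact that a tensor product of inner products is an inner product.

Let $\mathbb Y_m$ be a second product space, and suppose that $V=\mathcal M_a(\mathbb X_n)$ and $W=\mathcal M_b(\mathbb Y_m)$ are nonzero. Let $\mathcal M_{a,b}$ consist of the finitely supported measures $\mu$ on $\mathbb X_n\times\mathbb Y_m$ whose columns $\mu(\cdot\times\{y\})$ lie in $V$ and whose rows $\mu(\{x\}\times\cdot)$ lie in $W$.

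**Theorem 9.** *Let $\mathfrak I$ and $\mathfrak L$ be symmetric kernels on $\mathbb X_n$ and $\mathbb Y_m$, and put $J((x,y),(x',y'))=(-1)^{a+b}\mathfrak I(x,x')\mathfrak L(y,y')$. Then $J(\mu,\mu)>0$ for all nonzero $\mu\in\mathcal M_{a,b}$ if and only if, for some sign $\varepsilon$, the forms $\varepsilon(-1)^a\mathfrak I$ on $V$ and $\varepsilon(-1)^b\mathfrak L$ on $W$ are inner products.*

*Proof.* Necessity follows by taking $\mu=\lambda\times\eta$ with nonzero $\lambda\in V$ and $\eta\in W$.

Conversely, let $\mu\neq0$ and choose an orthonormal basis $(\lambda_j)$ of the span of its columns. Then $\mu=\sum_j\lambda_j\times\eta_j$, where $\eta_j(\{y\})=\langle\mu(\cdot\times\{y\}),\lambda_j\rangle_V$. Each $\eta_j$ is a linear combination of rows, so it lies in $W$. Hence $J(\mu,\mu)=\sum_j\|\eta_j\|_W^2>0$. ∎

## 5 Discussion

**The role of complete symmetry.** The proof of Theorem 8 uses only condition (iv) and the implication from (iv) to (i). That implication comes from (8), which needs only $n$-symmetry. So Theorem 8 remains true without complete $n$-symmetry, provided we fix a base point and define $\mathfrak M[\mathfrak I]$ by requiring $K(x,x)$ to be FIP.

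**Kronecker products in the continuous case.** The version of Theorem 9 for Radon measures (Theorem 48 of [G]) is an application of the embedding with integrability questions of its own. We do not treat it here.

## A Sums of squares

In [G], the kernel $\mathfrak I$ is written as a combination of squared norms in $\mathcal H_K$. Nonnegative coefficients are found when $n-k\le2$ and conjectured to exist in general. It is also asked there whether the lower bound $\frac kn\sum_{|F|=k}\mathfrak I_F\le\mathfrak I$, stated for radial kernels in Corollary 11 of [G], extends to all PDI$_k$ kernels. Both questions reduce to the size of $w$. We assume $k\geq1$, since a PDI$_0$ kernel can take negative values.

**Theorem 10.** *Let $k\ge1$, and let $\mathfrak I$ be a PDI$_k$ kernel that is zero at $\Delta_{k-1}^n$. Then all the coefficients in (10) are nonnegative, so $\mathfrak I\ge0$. If $\mathfrak I$ is complete $n$-symmetric, then:*

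- *(i) $\mathfrak I\le\sum_{|F|=k}\mathfrak I_F$, and for $k\ge2$ also $\mathfrak I\ge\frac k{2n}\sum_{|F|=k}\mathfrak I_F$;*
- *(ii) $\mathfrak I(x,y)=\|K_\eta\|^2$ for a measure $\eta=\sum_Ac_{|A|}\delta_{x_Ay}\in\mathcal M_k(\mathbb X_n)$, where $c_0,\dots,c_n$ depend only on $n$ and $k$.*

*Proof.* From (6) and $\sum_t\binom tjz^t=z^j/(1-z)^{j+1}$, we obtain

$$
\Phi(z):=2^{-k}\sum_{t\geq0}w(t)z^t=\frac{z^k}{(1-z)^k(1+z)}=\frac{z^k}{(1-z)^{k-1}(1-z^2)}.
$$

The last expression shows that $w(t)\ge0$. Replacing $1/(1+z)$ by $1/(1-z)$ in the preceding one shows that $w(t)\le2^k\binom tk$. For $k\ge2$, the series

$$
2\Phi(z)-\frac{z^k}{(1-z)^k}=\frac{z^k}{(1-z)^{k-2}(1-z^2)}
$$

has nonnegative coefficients. So $w(t)\ge2^{k-1}\binom{t-1}{k-1}\ge\frac k{2n}2^k\binom tk$ for $k\le t\le n$. Comparing (10) with (11) proves (i).

By (3), for $T\ne U$,

$$
\mathfrak I(\nu_T,\nu_U)=4^{-n}\sum_S\chi_T(S)\,\mathfrak I_S(x,y)\sum_B\chi_{T\triangle U}(B)=0.
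$$

By (5), the vectors $K_{\nu_T}$ with $|T|\geq k$ are therefore orthogonal. Now (10) gives (ii) with $\eta=\sum_{|T|\ge k}\sqrt{w(|T|)}\,\nu_T$. ∎

**Example 11.** On $\{-1,1\}^3$, let

$$
\mathfrak I(x,y)=2-\sum_{i=1}^3x_iy_i+\prod_{i=1}^3x_iy_i .
$$

This kernel equals $4$ if $x$ and $y$ differ in at least two coordinates, and $0$ otherwise. It is complete $3$-symmetric, and it is PDI$_2$ because $\mathfrak I(\nu,\nu)=(\int x_1x_2x_3\,d\nu)^2$ for $\nu\in\mathcal M_2$. We have $\mathfrak I(x,-x)=4$ and $\sum_{|F|=2}\mathfrak I_F(x,-x)=12$. So the constant $k/(2n)$ is attained here, and it cannot be replaced by $k/n$.

## References

C. Berg, J. P. R. Christensen and P. Ressel (1984). *Harmonic Analysis on Semigroups*. Springer.

I. M. Gel'fand and N. Ya. Vilenkin (1964). *Generalized Functions, Vol. 4: Applications of Harmonic Analysis*. Academic Press.

A. Gretton, O. Bousquet, A. Smola and B. Schölkopf (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *Algorithmic Learning Theory*, 63–77.

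J. C. Guella (2022). Generalization of the HSIC and distance covariance using positive definite independent kernels. arXiv:2201.00852.

J. C. Guella (2024a). Hilbert space embeddings of independence tests of several variables with radial basis functions. arXiv:2407.06854.

[G] J. C. Guella (2024b). Hilbert space embeddings of independence tests and interaction measures of several variables. arXiv:2411.08653.

J. C. Guella (2026). On symmetric partition lattices and probability interactions. arXiv:2609.16264.

F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski and H. Woźniakowski (2010). On decompositions of multivariate functions. *Mathematics of Computation* 79, 953–966.

R. Lyons (2013). Distance covariance in metric spaces. *Annals of Probability* 41, 3284–3305.

R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.

D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics* 41, 2263–2291.

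G. J. Székely, M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* 35, 2769–2794.
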